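# Near-Optimal Regret for Joint Path and Beam Selection with Transmit and Receive Beams

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, Zhang, Li, Li and Guo used unimodality to remove the number of beams from their regret bound for joint path and beam selection (JPBS) in multihop mmWave networks. They fixed the receive beam and left two-sided selection open. We determine how far their result extends. Let a beam have $d\ge2$ coordinates with $N$ values each, where $d$ is fixed. Assume that the expected delay is bounded and unimodal in each coordinate, and that neighboring beams differ by between $D_L$ and $D_H$, with all bounds known. We give an algorithm for every network, and a minimax lower bound on chain networks that matches it up to one logarithmic factor at every horizon. The lower bound requires $D_H\ge2D_L$ and a constant-factor slack in the delay range. Over long horizons, $B=N^d$ beams cost as much as $B^{1-1/d}$ unstructured arms. At coarser accuracy, the ratio $D_H/D_L$ enters the effective number of arms with the exact exponent $2/(d+2)$. The algorithm discards whole boxes of untested beams, using a lexicographic Ramsey theorem and the multidimensional Marcus–Tardos theorem.**

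## I. Introduction

A self-backhauled mmWave network must choose a route for each packet and a beam for each link on that route. Codebooks are large, so testing every beam is expensive. Zhao et al. [1] modeled this task as a combinatorial semi-bandit in which the expected delay of a link is unimodal in the transmit beam. For $E$ links and paths of at most $L$ hops, their Theorem 2 bounds the regret by a multiple of

$$
\Psi=\frac{\Delta_{\max}E\kappa^2L^2\ln T}{\Delta_{\min}^2}+\frac{D_HL\ln T}{D_L^2},\qquad \kappa=\frac{D_H}{D_L}. \tag{1}
$$

Here $D_L$ and $D_H$ bound the difference between neighboring beams, and $\Delta_{\min},\Delta_{\max}$ are the extreme suboptimality gaps. The number of beams does not appear explicitly.

Receivers also steer their beams. The channel property described in [1, Sec. III-A] is symmetric: unimodality holds in either beam when the other is held fixed. The costs of a link then form a matrix with unimodal rows and columns. Learning in this model is the first open direction listed in [1]. If both ends steer in azimuth and elevation, a beam has four coordinates.

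Such an array can have a long diagonal valley with many local minima. A learner must search along the valley, and it must also decide how accurately to locate the valley before searching it. We find the optimal balance between these two costs. For fixed $d\ge2$, our contributions are the following.

(1) We define an effective number of beams $H(\varepsilon)$ at accuracy $\varepsilon$ and prove minimax and logarithmic regret lower bounds in terms of it (Theorem 1). They hold on chain networks when $\kappa\ge2$ and the delay range has a constant-factor slack.

(2) We give an algorithm for arbitrary networks that knows $D_L$, $D_H$, the horizon and a bound on the expected delays (Theorem 2). It matches the minimax bound up to a factor $O(\log(ET))$, and the logarithmic bound up to a factor $O(L)$. Its dependence on the slope ratio is $\kappa^{2/(d+2)}$, whereas Lipschitz bandit methods give $\kappa$ and a reduction to [1] gives $\kappa^2$.

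(3) For a fixed bound on the expected delays, we show that expression (1) remains achievable for $d=2$ and is not achievable for any $d\ge3$ (Corollary 1).

## II. Related Work

### A. Unimodal Bandit

The closest works are [1] and the clustered model of [2]. Both use one beam coordinate. Yu and Mannor [3] and Combes and Proutiere [4] study unimodality on graphs, and [5] applies unimodal bandits to beam alignment. Graph unimodality requires an improving path from every arm to the optimum. Unimodal rows and columns do not provide such paths, so the arm-independent bound of [4] does not apply here.

Poiani et al. [6] prove a lower bound for unimodal best-arm identification by placing a spike on a flat sequence. Flat sequences are excluded when $D_L>0$. Réveillard and Combes [7] study asymptotically optimal regret on trees with a known bound on the number of modes.

### B. Lipschitz and Combinatorial Bandit

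Cone-shaped perturbations and elimination on finer and finer cells are standard for Lipschitz bandits [8], and we use both. Under our assumptions the near-optimal beams form a set of dimension at most $d-1$, so those methods already give the right power of $N$. They pay for the full width of that set, which costs a factor $\kappa$. Our upper bound avoids this cost.

Our router follows the optimistic principle of [9], with one confidence bound per link as in [1]. Chains of independent subproblems and change-of-measure arguments are standard in lower bounds [10], [11]. Talebi et al. [12] study routing with geometric delays.

### C. Search in Ordered Arrays

Demaine and Langerman [13] study noiseless optimization of matrices with unimodal rows or columns. Our propagation of bounds along axis-parallel lines was suggested by the theory of separately convex hulls [14].

We use the lexicographic Ramsey theorem of Fishburn and Graham [15], [16], and the extension of the Marcus–Tardos theorem [17] by Klazar and Marcus [18]. Guillemot and Marx [19] used the alternative "sparse or containing a grid" algorithmically, for permutation pattern matching.

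## III. System Model and Problem Formulation

### A. System Model

The network is a directed graph with $E$ links, and parallel links are allowed. Every simple path from the source to the destination has at most $L\le E$ links. Each link has the beam set

$$\mathcal B=\{0,\dots,N-1\}^d,\qquad N\ge2,\quad d\ge2,\quad B=N^d.$$

In each round the learner chooses an *arm*, meaning a path and one beam per link of the path. It observes the delay on each chosen link. As in [1], packets are retransmitted until delivered. The delay of link $l$ with beam $x$ is therefore geometric on $\{1,2,\dots\}$, with mean $f_l(x)$. Delays are independent across links and rounds.

**Assumption 1** (Unimodality in each coordinate). *Along every axis-parallel line of $\mathcal B$, the function $f_l$ strictly decreases and then strictly increases. Either part may be empty.*

**Assumption 2** (Bounded costs and differences). *We have $1\le f_l\le C$, and $D_L\le|f_l(x)-f_l(y)|\le D_H$ whenever $\|x-y\|_1=1$. Here $D_L>0$.*

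A function satisfying both assumptions is *admissible*. We use two immediate consequences.

- **(U1)** The maximum of $f$ on an axis-parallel box is attained at a corner.
- **(U2)** Let $x,y,z$ lie in this order on an axis-parallel line, with $x\ne y$. If $f(x)\le f(y)$, then $f(z)\ge f(y)+D_L\|z-y\|_1$.

### B. Problem Formulation

The learner knows the graph, $N,d,C,D_L,D_H$ and the horizon $T$. Let $\mu_a$ be the expected end-to-end delay of arm $a$, let $\mu^*=\min_a\mu_a$, and put

$$\mathrm{Reg}(T)=\sum_{t\le T}(\mu_{a(t)}-\mu^*).$$

When the optimal arm is unique, $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest gaps of the other arms. An algorithm is *consistent* if $\mathbb E\,\mathrm{Reg}(T)=o(T^\xi)$ for all $\xi>0$ on every admissible instance with a unique optimal arm. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $d$.

For an accuracy $0<\varepsilon\le C$, define

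$$
s=\max\Big\{1,\frac{\varepsilon}{D_H}\Big\},\quad n=\max\Big\{1,\frac Ns\Big\},\quad 
\rho=\max\Big\{1,\frac{\min\{\varepsilon,D_H\}}{D_L}\Big\},\quad r=\rho^{2/(d+2)}.
$$

Thus $s$ is the radius needed for a dip of depth $\varepsilon$, and about $n$ such dips fit along an axis. The *effective number of beams* and the resulting rate are

$$
H(\varepsilon)=n^{d-1}\min\{n,r\},\qquad 
\Phi(T)=\sup_{0<\varepsilon\le C}\min\Big\{LT\varepsilon,\ \frac{EC^2H(\varepsilon)}{\varepsilon}\Big\}. \tag{2}
$$

The definitions give

$$s\rho D_L\ge\varepsilon,\quad\text{with equality if }\varepsilon\ge D_L. \tag{3}$$

The function $H$ is continuous, is at least 1, and is nondecreasing for $\varepsilon\le D_H$. Since $n$ and $\rho/\varepsilon$ are nonincreasing in $\varepsilon$ and $2/(d+2)\le1/2$,

$$H(\varepsilon')\le H(\varepsilon)\sqrt{\varepsilon'/\varepsilon}\qquad\text{for }\varepsilon'\ge\varepsilon. \tag{4}$$

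## IV. Regret Bounds for Two-Sided Joint Path and Beam Selection

### A. Lower Bound

A *chain network* consists of $L$ consecutive stages, each with $K\ge2$ parallel links, so $E=KL$. For the lower bound we assume

$$C\ge8,\qquad D_H\ge2D_L,\qquad 12dND_L\le C. \tag{5}$$

The last condition is necessary up to a factor depending on $d$, because an admissible function exists only if $C\ge1+D_L(N-1)/2$.

**Theorem 1.** *Consider a chain network and assume (5).*

*(a) For every $T\ge1$ and every algorithm, some admissible instance has $\mathbb E\,\mathrm{Reg}(T)\gtrsim\Phi(T)$.*

*(b) For every $0<\varepsilon\le\min\{D_H,C\}$, there is an admissible instance with $\varepsilon/32\le\Delta_{\min}\le\varepsilon/8$ on which every consistent algorithm satisfies*

$$\liminf_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}(T)}{\ln T}\gtrsim\frac{EC^2H(\Delta_{\min})}{\Delta_{\min}}.$$

*Proof outline for Theorem 1:* We start with a shallow valley along a diagonal hyperplane. About $n^{d-1}$ pits of depth $\varepsilon$ fit on its floor. A pit beside the floor would violate Assumption 1, so we bend the valley until it passes through the pit.

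Bending by $rs$ beams changes costs by about $rsD_L$, and each beam is affected by about $r^d$ of these alternatives. Their total squared effect is $r^d(rsD_L)^2$, which equals $\varepsilon^2$ when $\varepsilon\ge D_L$. All the bends together therefore reveal about as much as one pit, while the number of hiding places grows by a factor $\min\{n,r\}$. Appendix VIII-A gives the proof.

### B. Eliminating Boxes of Beams

An algorithm that matches Theorem 1 cannot test all near-optimal beams at spacing $s$. It must exclude pits in regions where it has taken no samples. The following certificate does this.

A *grid* is a product $Z=Z_1\times\dots\times Z_d\subseteq\mathcal B$. A *frame* in $Z$ consists of an ordering of the coordinates, an orientation of each axis, and values $b_i^-<b_i<b_i^+$ in $Z_i$, written in that ordering and orientation. Its *corner* is $b=(b_1,\dots,b_d)$ and its *box* is $Q=\prod_i[b_i,b_i^+]$. Its $2^d-1$ *witnesses* are

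$$(b_1,\dots,b_{i-1},\,b_i^-,\,y_{i+1},\dots,y_d),\qquad 1\le i\le d,\quad y_j\in\{b_j,b_j^+\}. \tag{6}$$

**Lemma 1.** *Let $f$ be admissible. If $f(x)<f(b)$ for every witness $x$, then $f\ge f(b)$ on $Q$. In particular, $Q$ contains no minimizer of $f$.*

*Proof.* Fix $z\in Q$ and let $z^{(i)}=(b_1,\dots,b_i,z_{i+1},\dots,z_d)$. Then $z^{(d)}=b$ and $z^{(0)}=z$.

Suppose that $f(z^{(i)})\ge f(b)$. Let $x$ be $z^{(i)}$ with its $i$th coordinate replaced by $b_i^-$. This point lies in a box whose corners are witnesses, so (U1) gives $f(x)<f(b)\le f(z^{(i)})$. The points $x,z^{(i)},z^{(i-1)}$ lie in this order on a line. By (U2), $f(z^{(i-1)})\ge f(z^{(i)})$. Downward induction on $i$ gives $f(z)\ge f(b)$. ∎

**Lemma 2.** *There is $q=q(d)\ge4$ with the following property. Let $f$ be admissible, and let $Z$ have $q$ values per axis, spaced at least $W$ apart. Then some frame in $Z$ satisfies $f(x)\le f(b)-WD_L$ for all its witnesses.*

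*Proof.* Order $Z$ by $f$, breaking ties arbitrarily. By Fact 1 in Appendix VIII-C, for large enough $q$ there is a subgrid with four values per axis on which this order is lexicographic, after reordering and reorienting the axes. Call its values $b_i^-<b_i'<b_i<b_i^+$.

Let $x$ be a witness with index $i$ in (6). Obtain $y$ and $y'$ from $b$ by replacing its $i$th coordinate with $b_i^-$ and $b_i'$, respectively. Both $x$ and $y$ precede $y'$ lexicographically, so $f(x)\le f(y')$ and $f(y)\le f(y')$. Applying (U2) to $y,y',b$ gives

$$f(b)\ge f(y')+WD_L\ge f(x)+WD_L.\qquad∎$$

For an integer $W\ge1$, a *$W$-cube* is a nonempty set $\mathcal B\cap\prod_i[Wy_i,Wy_i+W-1]$ with $y\in\mathbb Z^d$. Given a candidate set $A\subseteq\mathcal B$, a cube is *active* if it meets $A$.

Consider a grid with $q$ values per axis, all multiples of $W$. We call it *full* if each of the $(q-1)^d$ closed boxes between consecutive values contains an entire active $W$-cube.

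**Lemma 3.** *If there is no full grid, the number of active $W$-cubes is $\lesssim\lceil N/W\rceil^{d-1}$.*

*Proof.* Apply Fact 2 to the set of indices $y$ of active cubes. If that set exceeds the bound in Fact 2, each index axis splits into $q$ intervals such that every product of intervals contains an active index. Multiply the first index of each interval by $W$. The resulting values form a full grid. ∎

### C. Frame Elimination-Based Joint Path and Beam Selection

Set

$$\Lambda=\lceil\ln(2ET^3)\rceil,\qquad \mathrm{rad}(j)=2C\sqrt{\Lambda/j},\qquad \beta=6d+8.$$

Each link runs its own copy of Algorithm 1, which advances by one sample whenever the link is used. The copy keeps a candidate set $A$, a level $\lambda$ and an accuracy $\varepsilon_k$. In every round, the router selects a shortest path for the current link weights $\max\{1,\lambda-\beta\varepsilon_k\}$.

The subroutine $\mathrm{Probe}(x,\eta)$ takes fresh samples of beam $x$. After each sample $j\ge4\Lambda$, it computes their mean $\hat f(x)$. It returns "high" if $\hat f(x)-\mathrm{rad}(j)>\lambda$. Otherwise it returns $\hat f(x)$ if $\mathrm{rad}(j)\le\eta$, and continues if not.

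**Algorithm 1: Frame elimination on one link**

Start with $A=\mathcal B$ and $\lambda=C$. Let $W$ be the least power of two with $W\ge N$. For phases $k=0,1,2,\dots$, do the following.

1. Set $\varepsilon=\varepsilon_k=C2^{-k}$. Compute $s$ and $r$, and set $\eta=\varepsilon r^{-d/2}/8$.
2. *Prune.* While $W>sr$:
   - Halve $W$.
   - While a full grid $Z$ exists, call $\mathrm{Probe}(x,\eta)$ for every $x\in Z$. Find a frame in $Z$ whose corner and witnesses returned numbers, with $\hat f(x)<\hat f(b)-2\eta$ for every witness $x$. Delete its box from $A$.
3. *Scan.* In each active $\lceil s\rceil$-cube, choose one $x\in A$ and call $\mathrm{Probe}(x,\varepsilon)$. Let $v$ be the smallest estimate. Delete from $A$ every cube whose estimate exceeds $v+(d+2)\varepsilon$.
4. Set $\lambda=v+(2d+3)\varepsilon$.

If a step cannot be carried out, the copy freezes its state and plays an arbitrary beam from then on. This happens only when a confidence interval fails.

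**Theorem 2.** *Under Assumptions 1 and 2, on every network, the algorithm satisfies:*

*(a) $\mathbb E\,\mathrm{Reg}(T)\lesssim LT\varepsilon+EC^2\Lambda H(\varepsilon)/\varepsilon$ for every $0<\varepsilon\le C$, and $\mathbb E\,\mathrm{Reg}(T)\lesssim\Lambda\,\Phi(T)$.*

*(b) If the optimal arm is unique, then*

$$\mathbb E\,\mathrm{Reg}(T)\lesssim\frac{LEC^2H(\Delta_{\min})\,\Lambda}{\Delta_{\min}}.$$

*Proof outline for Theorem 2:* Each full grid removes at least one active cube, so Lemma 3 limits a phase to $O((n/r)^{d-1})$ grids. One grid costs as many samples as $O(r^d)$ scan probes. The remaining cubes need $O((n/r)^{d-1}r^d)$ scan probes. Both steps therefore cost about $H(\varepsilon)$ scan probes.

A grid may contain very poor beams, whose probes stop early. Lemma 1 shows that the frame of Lemma 2 does not use them, because its corner and witnesses are no worse than an active beam in its box. Appendix VIII-B gives the proof.

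**Remark:** Under (5), the minimax regret on chain networks lies between constant multiples of $\Phi(T)$ and $\Lambda\Phi(T)$, uniformly in $E,L,N,C,D_L,D_H$ and $T$. For bounded $L$, parts (b) of the two theorems match up to a constant.

## V. Evaluation of the Bounds

### A. Dependence on the Horizon and the Slope Ratio

Balancing the two terms in (2) gives explicit rates. If $LT\ge EC^2N^{d-1}/D_L^2$, the balancing accuracy is at most $D_L$, and

$$\Phi(T)=C\sqrt{LE\,B^{1-1/d}\,T}.$$

For transmit and receive beams, the long-horizon minimax regret thus grows as $B^{1/4}$.

If the balancing accuracy lies between $D_H$ and $\min\{C,ND_H\kappa^{-2/(d+2)}\}$, as happens for fine codebooks, then

$$\Phi(T)=(LT)^{\frac d{d+1}}\Big(EC^2(ND_H)^{d-1}\kappa^{\frac2{d+2}}\Big)^{\frac1{d+1}}.$$

For $d=2$ this is $(LT)^{2/3}(EC^2ND_H)^{1/3}\kappa^{1/6}$. Table I compares the per-link factors of several approaches.

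**Table I.** Effective beams per link, for $d=2$ and $\varepsilon=D_H$.

| Approach | Factor |
|---|---|
| Ignore the structure [9], [10] | $N^2$ |
| Treat each receive beam as a separate link in (1) | $N\kappa^2$ |
| Scan all near-optimal beams, as in [8] | $N\min\{N,\kappa\}$ |
| Theorems 1 and 2 | $N\min\{N,\sqrt\kappa\}$ |

### B. How Far Expression (1) Extends

**Corollary 1.** *For $d=2$, $T\ge\max\{E,3\}$ and a unique optimal arm, our algorithm has expected regret $\lesssim C^2\Psi$. For each $d\ge3$, no algorithm has this guarantee.*

*Proof.* Changing one coordinate of one optimal beam shows that $\Delta_{\min}\le D_H$ and $\Delta_{\max}\ge D_L(N-1)/2$. Hence

$$N\le4\kappa\,\Delta_{\max}/\Delta_{\min}. \tag{7}$$

For $d=2$ we have $H(\Delta_{\min})\le N\sqrt\kappa$. Theorem 2(b), inequality (7) and $\Lambda\lesssim\ln T$ give the first claim.

For $d\ge3$, an algorithm with the stated guarantee would be consistent. Take $L=1$, $E=2$, $C=8$, $D_L=2/(3dN)$, $D_H=2D_L$ and $\varepsilon=D_L$ in Theorem 1(b). Then $C^2\Psi\lesssim N^2\ln T$, whereas the regret is asymptotically $\gtrsim N^d\ln T$. This is a contradiction for large $N$. ∎

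Inequality (7) explains the threshold. The gap ratio in (1) already contains one factor of $N$, and two beam coordinates need exactly one.

## VI. Discussions

### A. Scope of the Lower Bound

Theorem 1 concerns what follows from Assumptions 1 and 2. We do not claim that its instances arise from a single-path channel, whose gain factors into a transmit term and a receive term. The theorem shows that a better guarantee must use additional structure of this kind.

### B. Computation and Constants

For fixed $d$, a full grid can be found in time polynomial in $N$ by enumeration. However, the constants supplied by Facts 1 and 2 are very large. The algorithm establishes the optimal rate, and we make no claim about its performance on present codebooks.

## VII. Conclusion and Future Work

For a fixed number $d\ge2$ of beam coordinates and under (5), we determined the minimax regret of JPBS on chain networks up to a logarithmic factor. The upper bound holds on every network. Unimodality in each coordinate removes one dimension from the beam search, and the slope ratio enters with exponent $2/(d+2)$.

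Three questions remain: (1) removing the logarithm in Theorem 2(a) and the factor $L$ between the logarithmic bounds; (2) finding the sharp rate for unequal transmit and receive codebooks; (3) attaining the rate with moderate constants.

## VIII. Appendix

### A. Proof of Theorem 1

Write $\mathrm{KL}(\theta,\theta')$ for the divergence between geometric laws with means $\theta$ and $\theta'$.

**Lemma 4.** *Assume (5) and let $0<\varepsilon\le C$. There are $\delta\in[\varepsilon/16,\varepsilon/4]$, a nonempty set $\mathcal P$ with $|\mathcal P|\gtrsim H(\varepsilon)$, and admissible functions $f_0$ and $(f_p)_{p\in\mathcal P}$ such that:*

*(i) $\min f_0=C/2$ and $\min f_p=C/2-\delta$, and $f_p$ has a unique minimizer;*

*(ii) the sets $U_p=\{x:f_p(x)<C/2\}$ are pairwise disjoint;*

*(iii) $\sum_{p}\mathrm{KL}(f_0(x),f_p(x))\le c_1\varepsilon^2/C^2$ for every $x$, where $c_1=c_1(d)$.*

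*Proof.* **Construction.** Put

$$u=\min\{\varepsilon,D_H\}=\varepsilon/s,\qquad S=\lceil s\rceil\le2s,\qquad J=\Big\lfloor\frac{N-1}{2S}\Big\rfloor.$$

We distinguish two cases.

- *Straight case, $\rho<32$.* Set $\alpha=1$, $R=0$ and $\gamma=u/8$.
- *Bent case, $\rho\ge32$.* Set $\alpha=3$ and $R=\lfloor r\rfloor$. Let $\gamma$ be the largest even multiple of $D_L$ that is at most $u/8$. Since $u\ge32D_L$, we have $\gamma\ge u/16$.

In both cases $\delta=\gamma S$ lies in $[\varepsilon/16,\varepsilon/4]$, and $R+1\ge r/6$. Let $\sigma(x)=\sum_ix_i$ and

$$\mathcal P=\{2Sj:\ j\in\{0,\dots,J\}^d,\ J\le\sigma(j)\le J+R\}.$$

Put $\varphi_0(x)=\alpha(\sigma(x)-2SJ)$. For $p\in\mathcal P$, the number $h_p=\varphi_0(p)/2$ is an integer in $[0,3SR]$. Define

$$
\varphi_p(x)=\varphi_0(x)-2\big(h_p-\|x-p\|_\infty\big)_+,\qquad 
\psi_p(x)=|\varphi_p(x)|+\|x-p\|_\infty,
$$

$$
f_0=\frac C2+D_L|\varphi_0|,\qquad f_p=\frac C2+D_L|\varphi_p|-\gamma\,(S-\psi_p)_+ .
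$$

We have $\varphi_p(p)=0$, and $\varphi_0$ vanishes at $(2SJ,0,\dots,0)$. This gives (i). The set $U_p$ lies in $\{x:\|x-p\|_\infty<S\}$, and distinct sites are at least $2S$ apart. This gives (ii).

**Admissibility.** Since $|\varphi_0|\le3dN$ and $|\varphi_p|\le6dN$, all values lie in $[C/4,C]\subseteq[2,C]$.

Move along an axis-parallel line in the positive direction. At each step, the integer $\varphi_p$ increases by 1 in the straight case, and by 1, 3 or 5 in the bent case. The distance $\|x-p\|_\infty$ changes by at most 1.

If $\varphi_p\ge0$ at both ends of a step, then $\psi_p$ does not decrease, so $f_p$ increases by at least $D_L$. If $\varphi_p\le0$ at both ends, then $f_p$ similarly decreases by at least $D_L$.

At most one other step exists, where $\varphi_p$ jumps from negative to positive. This occurs only in the bent case. There $|\varphi_p|$ changes by an odd integer, and $\gamma(S-\psi_p)_+$ changes by an even multiple of $D_L$. So $f_p$ changes by an odd multiple of $D_L$. Whatever its sign, Assumption 1 and the lower bound on differences hold.

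Every step changes $f_p$ by at most $D_L+2\gamma\le D_H$ in the straight case, and by at most $5D_L+6\gamma\le u\le D_H$ in the bent case. The same argument without the bend and the pit applies to $f_0$.

**Number of sites.** Choose an integer $0\le i\le\min\{R,J/2\}$ and integers $0\le j_3,\dots,j_d\le J/(2d)$. The equation $\sigma(j)=J+i$ then prescribes a value of $j_1+j_2$ in $[J/2,3J/2]$. It has at least $(J+1)/2$ solutions in $\{0,\dots,J\}^2$. Since $J+1\ge n/4$,

$$|\mathcal P|\gtrsim(J+1)^{d-1}\min\{J+1,R+1\}\gtrsim H(\varepsilon).$$

**Information.** We have

$$|f_p(x)-f_0(x)|\le6SRD_L\,\mathbf 1\{\|x-p\|_\infty<3SR\}+\delta\,\mathbf 1\{\|x-p\|_\infty<S\}.$$

For fixed $x$, the first indicator is nonzero for at most $(3R)^d$ sites and the second for at most one. Thus

$$\sum_p(f_p(x)-f_0(x))^2\le72\cdot3^dS^2R^{d+2}D_L^2+2\delta^2\lesssim\varepsilon^2 .$$

For the last step, $R=0$ in the straight case. In the bent case, $R^{d+2}\le\rho^2$ and (3) holds with equality. Finally, Fact 4 gives $\mathrm{KL}(f_0(x),f_p(x))\le16(f_p(x)-f_0(x))^2/C^2$, which proves (iii). ∎

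*Proof of Theorem 1(a).* Fix $\varepsilon$. Independently for each stage, choose a pair $(l,p)$ uniformly from its $M=K|\mathcal P|\ge2$ link–site pairs. Give link $l$ the costs $f_p$ and the other links of the stage the costs $f_0$. The regret is the sum of the nonnegative regrets of the stages.

Fix one stage and condition on the choices in the others. Let $\mathbb P_{l,p}$ be the law under $(l,p)$, and let $\mathbb P_0$ be the law when all links in this stage have costs $f_0$. Put

$$T'=\min\Big\{T,\Big\lceil\frac{C^2M}{8c_1\varepsilon^2}\Big\rceil\Big\}.$$

Let $V_{l,p}$ count the rounds up to $T'$ that use link $l$ with a beam in $U_p$. By (ii), $\sum_{l,p}V_{l,p}\le T'$.

These counts depend only on the algorithm's randomness and the first $T'-1$ rounds of observations. Restrict the laws to those data. The chain rule for divergence and (iii) give

$$\sum_{l,p}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{l,p})\le\frac{c_1\varepsilon^2(T'-1)}{C^2}\le\frac M8.$$

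By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Hence

$$\frac1M\sum_{l,p}\mathbb E_{l,p}V_{l,p}\le\frac{T'}M+\frac{T'}4\le\frac{3T'}4.$$

Under $(l,p)$, every round not counted by $V_{l,p}$ costs at least $\delta$ in this stage. Summing over stages, the average regret is at least

$$\frac{L\delta T'}4\gtrsim\min\Big\{LT\varepsilon,\frac{EC^2H(\varepsilon)}\varepsilon\Big\}.$$

Choose $\varepsilon$ to attain at least half of the supremum in (2). ∎

*Proof of Theorem 1(b).* In each stage, give one link the costs

$$g(x)=\frac C2+D_L\sigma(x)-\frac\delta2\mathbf 1\{x=0\},$$

and give the others $f_0$. The function $g$ is admissible by (5), since $\delta/2\le D_H/8$. The optimal arm is unique, and $\Delta_{\min}=\delta/2$.

Fix a link $l$ with costs $f_0$, and let $V_l$ count its uses up to $T$. Replacing its costs with $f_p$ gives another instance with a unique optimal arm. Write $\mathbb P$ and $\mathbb P'$ for the two laws.

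Each use of $l$ costs at least $\delta/2$ under $\mathbb P$. Each round without $l$ costs at least $\delta/2$ under $\mathbb P'$. The Bretagnolle–Huber inequality [11, Thm. 14.2] states that $\mathbb P(F)+\mathbb P'(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $F$. Taking $F=\{V_l>T/2\}$ gives

$$\mathbb E\,\mathrm{Reg}(T)+\mathbb E'\,\mathrm{Reg}(T)\ge\frac{\delta T}8e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}.$$

Consistency therefore implies $\mathrm{KL}(\mathbb P\|\mathbb P')\ge(1-o(1))\ln T$. Summing over $p$, and using the chain rule and (iii), we obtain

$$\frac{c_1\varepsilon^2}{C^2}\,\mathbb EV_l\ge(1-o(1))\,|\mathcal P|\ln T.$$

There are $E-L\ge E/2$ such links, and the regret is at least $(\delta/2)\sum_lV_l$. The claim follows from $\Delta_{\min}\ge\varepsilon/32$ and $H(\Delta_{\min})\le H(\varepsilon)$. ∎

### B. Proof of Theorem 2

Let $\mathcal G$ be the event that $|\hat f(x)-f(x)|\le\mathrm{rad}(j)$ in every probe, at every sample count $j\ge4\Lambda$ that the probe reaches. Given the past, each new sample of a probe has the geometric law of its beam. Each link starts at most $T$ probes. Fact 3 and a union bound give

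$$\mathbb P(\mathcal G^c)\le2ET^2e^{-\Lambda}\le1/T.$$

So $\mathcal G^c$ contributes at most $LC\le EC$ to the expected regret, which all the claimed bounds absorb. From now on we work on $\mathcal G$. In the next three lemmas, fix a link with costs $f$ and put $\nu=\min f$.

**Lemma 5.** *Every step of Algorithm 1 can be carried out. During steps 2 and 3 of phase $k$, the set $A$ contains all minimizers of $f$, and*

$$\max_Af\le\lambda\le\nu+\beta\varepsilon_k. \tag{8}$$

*Proof.* The claims hold initially. Note that a probe at a beam with $f(x)\le\lambda$ never returns "high".

Consider a full grid in step 2. Here $W>sr/2$. Since $r=\rho\,r^{-d/2}$, inequality (3) gives

$$WD_L>\tfrac12\varepsilon r^{-d/2}=4\eta.$$

Take the frame supplied by Lemma 2. Its box contains an active cube, and hence a point $z\in A$. By Lemma 1, $f(b)\le f(z)\le\lambda$. The witnesses have still smaller costs, so all these probes return numbers. For every witness $x$,

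$$\hat f(b)-\hat f(x)\ge WD_L-2\eta>2\eta.$$

Thus some frame passes the test. Conversely, any frame that passes has $f(x)<f(b)$ for all its witnesses. By Lemma 1, deleting its box removes no minimizer.

In step 3, all probed beams lie in $A$, so their probes return numbers. On one cube, $f$ varies by at most $d(\lceil s\rceil-1)D_H\le d\varepsilon$. A cube containing a minimizer therefore has estimate at most $\nu+(d+1)\varepsilon$, and

$$\nu-\varepsilon\le v\le\nu+(d+1)\varepsilon.$$

Hence every such cube is retained. Every retained beam has cost at most $v+(d+2)\varepsilon+\varepsilon+d\varepsilon$, which is the new $\lambda$. This level is at most $\nu+(3d+4)\varepsilon_k=\nu+\beta\varepsilon_{k+1}$. ∎

**Lemma 6.** *Phase $k$ uses $\lesssim C^2\Lambda H(\varepsilon_k)/\varepsilon_k^2$ samples.*

*Proof.* Write $\varepsilon=\varepsilon_k$. A probe with accuracy $\eta'\le C$ takes at most $5C^2\Lambda/\eta'^2$ samples.

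Before each halving and before each scan, there are $\lesssim\lceil N/W\rceil^{d-1}$ active $W$-cubes. This is trivial for the initial $W$. Afterwards it follows from Lemma 3, since $A$ only shrinks.

A halving multiplies the number of active cubes by at most $2^d$ and leaves $sr/2<W<N$. Each grid then removes at least one active cube. Summing the geometric series over $W$, the phase probes $\lesssim(N/(sr))^{d-1}$ grids.

If any full grid occurs, then $3W<N$, because $q\ge4$. In that case $sr<N$, so $n=N/s$ and $H(\varepsilon)=n^{d-1}r$. The number of pruning samples is therefore

$$\lesssim\Big(\frac nr\Big)^{d-1}\frac{C^2\Lambda r^d}{\varepsilon^2}=\frac{C^2\Lambda H(\varepsilon)}{\varepsilon^2}.$$

The scan makes at most $(2n)^d$ probes, which suffices if $r\ge n$. If $r<n$, then $sr<N$. Since $sr$ is nonincreasing over the phases, the scan starts with $sr/2<W\le sr$. Each $W$-cube meets at most $(r+2)^d$ of the $\lceil s\rceil$-cubes. So the scan makes $\lesssim(n/r)^{d-1}r^d=H(\varepsilon)$ probes. ∎

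**Lemma 7.** *Let $x_j$ be the beam and $\varepsilon(j)$ the phase accuracy at the $j$th use of the link. For every number $m$ of uses,*

$$\sum_{j\le m}(f(x_j)-\nu)\lesssim C\Lambda+\sum_{j\le m}\varepsilon(j). \tag{9}$$

*Proof.* Call a probe in phase $k$ *expensive* if its gap $\zeta=f(x)-\nu$ exceeds $2\beta\varepsilon_k$. Other probes cost at most $2\beta\varepsilon_k$ per sample. By (8), no scan probe is expensive.

An expensive probe has $f(x)-\lambda>\zeta/2$. It stops at the latest when $\mathrm{rad}(j)\le\zeta/4$, and hence within $65C^2\Lambda/\zeta^2$ samples. Its total cost is at most $65C^2\Lambda/\varepsilon_k$. The expensive probes of one grid therefore cost $\lesssim C^2\Lambda/\varepsilon_k$.

Every completed grid includes a probe that returns a number. That probe takes at least $4C^2\Lambda/\varepsilon_k^2$ samples, and so contributes at least $4C^2\Lambda/\varepsilon_k$ to the sum on the right of (9). This pays for the expensive probes of its grid.

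At most one grid is unfinished after $m$ uses. If it lies in phase 0, its expensive probes cost $\lesssim C\Lambda$. If it lies in phase $k\ge1$, they are paid for by one scan probe of phase $k-1$, which contributes at least $2C^2\Lambda/\varepsilon_k$. ∎

*Proof of Theorem 2(a).* Let $\pi_t$ be the path in round $t$, and let $\varepsilon_l(t)$ be the current accuracy of link $l$. Write $\nu_l=\min f_l$. The regret of round $t$ is the sum of the beam gaps on $\pi_t$ and the routing term $\sum_{l\in\pi_t}\nu_l-\mu^*$.

By (8), the weight of link $l$ lies in $[\nu_l-\beta\varepsilon_l(t),\nu_l]$. Since $\pi_t$ minimizes the total weight,

$$\sum_{l\in\pi_t}\nu_l-\mu^*\le\beta\sum_{l\in\pi_t}\varepsilon_l(t). \tag{10}$$

Fix $0<\varepsilon\le C$ and put $\Gamma(\varepsilon)=C^2\Lambda H(\varepsilon)/\varepsilon\ge C\Lambda$. For each link, Lemma 6 and (4) give

$$\sum_{j:\,\varepsilon(j)>\varepsilon}\varepsilon(j)\lesssim\sum_{k:\,\varepsilon_k>\varepsilon}\Gamma(\varepsilon_k)\le\Gamma(\varepsilon)\sum_{k:\,\varepsilon_k>\varepsilon}\sqrt{\varepsilon/\varepsilon_k}\lesssim\Gamma(\varepsilon). \tag{11}$$

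There are at most $LT$ link uses in total. Combining (9), (10) and (11) yields

$$\mathrm{Reg}(T)\lesssim LT\varepsilon+E\Gamma(\varepsilon).$$

If the two terms in (2) are equal at some $\varepsilon\in(0,C]$, that choice gives the bound $\Lambda\Phi(T)$. Otherwise, by continuity, $LT\varepsilon$ is always the smaller term. Then $\Phi(T)=LTC$, which bounds the regret of every algorithm. ∎

*Proof of Theorem 2(b).* Write $\Delta=\Delta_{\min}$, and note that $\Delta\le\min\{D_H,C\}$. Let $T_{\rm sub}\le\mathrm{Reg}(T)/\Delta$ be the number of rounds with a suboptimal arm. Fix $\varepsilon<\Delta/\beta$.

On a link of the optimal path, every nonoptimal beam has gap at least $\Delta$. Once $\varepsilon_k\le\varepsilon$, inequality (8) forces $A$ to consist of the optimal beam alone. A full grid needs at least two points of $A$, so the link plays only that beam from then on. By (9) and (11), its beam gaps sum to $\lesssim\Gamma(\varepsilon)$.

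All other links are used only in suboptimal rounds, and the routing term vanishes in optimal rounds. Hence (9), (10) and (11) give

$$\mathrm{Reg}(T)\le c_2\big(E\Gamma(\varepsilon)+L\varepsilon T_{\rm sub}\big)$$

for some $c_2=c_2(d)\ge\beta$. Take $\varepsilon=\Delta/(2c_2L)$. The second term is then at most $\mathrm{Reg}(T)/2$, so

$$\mathrm{Reg}(T)\le2c_2E\Gamma(\varepsilon)=\frac{4c_2^2LEC^2\Lambda H(\varepsilon)}{\Delta}.$$

Finally, $H(\varepsilon)\le H(\Delta)$ because $\varepsilon\le\Delta\le D_H$. ∎

### C. Useful Facts

**Fact 1** (Fishburn and Graham [15, Thm. 1]; see also [16]). *For all $d$ and $m$, there is $q$ such that every linear order on a $d$-dimensional grid with $q$ values per axis is lexicographic on some subgrid with $m$ values per axis, after permuting the coordinates and reversing some axes.*

**Fact 2** (Klazar and Marcus [18, Thm. 3.1 and the grid formulation following it]). *For all $d$ and $q$, there is $c$ with the following property. If $Y\subseteq\{0,\dots,m-1\}^d$ and $|Y|>cm^{d-1}$, then each axis can be partitioned into $q$ intervals so that all $q^d$ products of intervals meet $Y$.*

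**Fact 3.** *Let $\bar X$ be the mean of $j$ independent geometric variables with mean $\theta\le C$. For $0<z\le C$,*

$$\mathbb P(|\bar X-\theta|\ge z)\le2e^{-jz^2/(4C^2)}.$$

*Proof.* Janson [20, Thms. 2.1 and 3.1] bounds $\mathbb P(\bar X\ge y\theta)$ for $y\ge1$, and $\mathbb P(\bar X\le y\theta)$ for $0<y\le1$, by $e^{-j(y-1-\ln y)}$. Take $y=1\pm z/C$, and use $y-1-\ln y\ge(y-1)^2/4$ on $(0,2]$. For $y=0$ the lower tail is empty. ∎

**Fact 4.** *For $\theta,\theta'>1$, we have $\mathrm{KL}(\theta,\theta')\le(\theta-\theta')^2/(\theta(\theta'-1))$.*

*Proof.* The geometric divergence equals $\theta$ times the Bernoulli divergence between $p=1/\theta$ and $p'=1/\theta'$. The latter is at most $(p-p')^2/(p'(1-p'))$. ∎
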